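# The Attack Resilience of Deterministic Pulse-Based Synchronization with Saturating Receivers on Dense Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for pulse-coupled oscillators (PCOs) on dense networks tolerate a number of attackers proportional to the network size. They assume that a receiver can count any number of coincident pulses. We determine how much resilience remains when it can count at most $k$. We consider identical deterministic oscillators with exact clocks, no delays and no common start time, on undirected networks of size $N$ and degree at least $d$. All oscillators, including the attackers, separate their pulses by more than half a period. For $d\le N-k-2$ and $N\ge 3k+2$, we prove that no mechanism makes the legitimate phases converge to a common limit against more than $\min\{2k-1,\,k+\lceil kd/N\rceil\}$ attackers. We then construct a mechanism that attains this bound for every fixed $k$ and $\gamma\in(1/2,1)$ when $d=\lfloor\gamma N\rfloor$ and $N$ is large. In particular, if coincident pulses merge into one, the number of tolerable attackers is exactly one for all $(N+3)/2\le d\le N-3$.

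**Index Terms:** Synchronization, Pulse-Coupled Oscillators, Stealthy Byzantine Attacks, Saturating Receivers, Impossibility Results.

## I. Introduction

Pulse-coupled oscillators align their clocks by broadcasting identical, content-free pulses [1]. Such a pulse cannot be traced to its sender, so defenses against compromised oscillators rely on counting. Wang and Wang developed this approach for all-to-all networks [2]. In [3] they extended it to networks of degree $d>\lfloor N/2\rfloor$, where their cut-off mechanism tolerates $\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$ colluding stealthy attackers. Their later mechanism [4] tolerates fewer than $d-\lfloor 2N/3\rfloor$ attackers from arbitrary initial phases. Yan and Ishii [5] treat robust graphs and unequal frequencies, and Yu et al. [6] treat delays and inconsistent faults by randomization.

However, the analyses in [3]–[6] count coincident pulses separately. This is an explicit assumption in [3, Remark 1] and [4, Remark 3]. It is hardest to meet in a synchronized network, where all legitimate pulses coincide. If a receiver reports at most $k$ coincident pulses, then $k$ attackers sound the same as a synchronized group of any size. Receivers of this kind are standard in the beeping model [7], where $k=1$, and in the bounded counting model of [8]. To our knowledge, the attack resilience that they permit has not been determined.

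In this paper, we show that the assumption cannot be removed by a better deterministic mechanism, and we quantify how much counting is needed. For identical deterministic oscillators in the model of Sec. II, the contributions are as follows:

1. If $d\le N-k-2$ and $N\ge3k+2$, every mechanism is defeated by $\min\{2k,\,k+\lceil kd/N\rceil+1\}$ stealthy attackers. This holds with unlimited memory and an arbitrarily small initial spread. For $k=1$, two attackers suffice on a complete graph with three edges removed.
2. If $2d\ge N+4k-1$, a new mechanism tolerates $\min\{2k-1,\,k+\lceil k(d-2k)/N\rceil\}$ colluding stealthy attackers, from any initial spread with a known bound.
3. For fixed $k$, $d=\lfloor\gamma N\rfloor$ with $1/2<\gamma<1$, and large $N$, the optimal resilience is therefore exactly $\min\{2k-1,\,k+\lceil\gamma k\rceil\}$. It does not grow with $N$.

The analysis uses several classical ideas. The attackers simulate a larger virtual network, as in Fischer, Lynch and Merritt [9], and extend their attack indefinitely, as in [10]. The mechanism uses threshold relaying, as in Srikanth and Toueg [11], and pulse patterns with distinct differences, as in optical orthogonal codes [12]. To these we add a reflection argument that forces the phase of a synchronized group to change again and again, and a ranking of local observations that attains the resulting bound.

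Sec. II gives the model and Sec. III proves the impossibility result. Sec. IV presents the mechanism, which is analyzed in Sec. V. Sec. VI gives an impossibility result for oscillators with identifiers that may join late.

## II. Pulse-Based Synchronization with Saturating Receivers

Consider $N$ oscillators with natural period $T$ on an undirected graph. As in [3], every oscillator, compromised or not, has at least $d\ge1$ neighbors, and a pulse reaches all neighbors of its sender without delay. Clocks run at unit rate and measure time exactly.

**Receivers.** If $m$ neighbors of oscillator $i$ fire at time $t$, then $i$ obtains the *reading*
$$r_i(t)=\min\{m,k\},$$
whether or not it is firing itself. The case $k\ge N-1$ is the receiver of [3].

**Attackers.** At most $M$ oscillators are *stealthy Byzantine attackers*. They may collude, and each may emit any pulse train whose pulses are more than $T/2$ apart. This is the separation that evades the detector of [3]. The attack model of [3] also assumes that attackers fire only to enlarge a containing arc. We do not make that assumption.

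**Mechanisms.** The legitimate oscillators wake up at unknown times in an interval of known length $D>0$. Before waking, they neither fire nor receive. A common wake-up time would make synchronization trivial. The choice $D=T$ covers arbitrary initial phases, with the first passage through phase zero taken as the wake-up.

A *mechanism* is a deterministic rule, common to all legitimate oscillators, that decides when to fire from the time since wake-up and the readings so far. It may use $N,d,M,k,D$ and the oscillator's own degree. Like the mechanisms of [3], it must keep its own pulses more than $T/2$ apart, which is what makes the detector sound.

Instantaneous reactions are allowed. They are resolved in successive steps within an instant, with the reading equal to the capped count so far. An attacker may fire in any step.

*Definition 1 (Phase Synchronization):* An oscillator with firing times $t^1<t^2<\cdots$ has *limit phase* $c\in\mathbb R/T\mathbb Z$ if $t^m-mT$ converges to a number congruent to $c$. The network synchronizes if all legitimate oscillators have the same limit phase.

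This is the asymptotic form of the requirement in [3] that legitimate oscillators fire together with period $T$. We write $M^*$ for the largest $M$ for which some mechanism synchronizes under every admissible graph, wake-up pattern and attack. All our bounds on $M^*$ hold for every $D>0$.

## III. Stealthy Byzantine Attacks That Defeat Every Mechanism

In this section, let $N\ge3k+2$, $d\le N-k-2$ and $h=\lceil kd/N\rceil$, so that $1\le h\le k$. We first construct the network to be attacked.

It consists of two oscillators $a,a'$ and three groups $F,F',Z$, of sizes $k$, $h$ and $n_Z=N-k-h-2\ge k$. Its edges are as follows:

- $Z$ is a clique, and $F\cup F'\cup\{a'\}$ is a clique.
- $a$, $a'$ and all members of $F'$ are joined to all of $Z$.
- $a$ is joined to all of $F$.
- Each member of $Z$ is joined to exactly $h$ members of $F$, with these edges spread over $F$ as evenly as possible.

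If $h<k$, the attackers are $F\cup F'\cup\{a'\}$. If $h=k$, we delete the edges between $a'$ and $F$ and make $a'$ legitimate. In both cases there are $\min\{2k,k+h+1\}$ attackers.

Every oscillator has at most $k+1$ non-neighbors, except possibly the members of $F$ when $h<k$. In that case $(k+h+2)h/k<k+h+1$, so their degree is at least
$$k+h+1+\lfloor n_Zh/k\rfloor\ge\lfloor Nh/k\rfloor\ge d .$$
Hence the network has degree at least $d$.

The attackers take their pulse trains from a *virtual chain* with one unit for each $i\in\mathbb Z$:

- An even unit $i$ runs the mechanism with the degree of $a$. It receives the pulses of units $i\pm1$ with multiplicity $k$.
- An odd unit $i$ runs the mechanism with the degree of a member of $Z$. It receives its own pulses with multiplicity $n_Z-1$, those of $i\pm1$ with multiplicity $1$, and those of $i\pm2$ with multiplicity $h$.

All readings are capped at $k$. A *profile* is an assignment of wake-up times $w:\mathbb Z\to\mathbb R$ such that $|w(i+1)-w(i)|\le D/2$ and $w(i)\to\infty$ as $|i|\to\infty$. Only finitely many units are awake at any time, so each profile determines a unique execution.

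**Lemma 1.** *Suppose that a mechanism synchronizes the above network under all wake-up patterns and stealthy attacks. Then, for every profile $w$, all units of the chain have a common limit phase $c(w)$.*

*Proof.* Fix an odd $i$ and a sign $e=\pm1$, and assign
$$Z\leftrightarrow i,\qquad a\leftrightarrow i+e,\qquad F\leftrightarrow i+2e,\qquad a'\leftrightarrow i-e,\qquad F'\leftrightarrow i-2e. \tag{1}$$
Each legitimate oscillator wakes when its unit does, and each attacker replays the pulses of its unit. The wake-up times span at most $D$. The replayed trains are stealthy because the mechanism generated them.

A member of $Z$ receives exactly the multiplicities prescribed for unit $i$. Oscillator $a$ receives unit $i+2e$ with multiplicity $k$, and unit $i$ with multiplicity $n_Z\ge k$, which gives the same readings as multiplicity $k$. If $a'$ is legitimate, then $h=k$ and the same reasoning applies to it.

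By induction over the firing events, every legitimate oscillator fires exactly as its unit does. Thus units $i$ and $i+e$ have the same limit phase. Every pair of consecutive units is of this form. ∎

Next we show that no finite part of the execution settles the limit phase.

**Lemma 2.** *Under the assumption of Lemma 1, for every profile $w$ and time $t$ there is a profile $w'$ such that:*

*a) units $-1,\dots,3$ have the same wake-up times, and the same behavior up to time $t$, under $w$ and $w'$;*

*b) $c(w)$ and $c(w')$ are at distance at least $T/4$ in $\mathbb R/T\mathbb Z$.*

*Proof.* Choose $R\ge3$ with $w(R-1),w(R)>t$. Choose an even integer $L\ge T/D$, and put $J=2R+L$. Define
$$w_1(i)=w(i),\qquad w_1(J-i)=w(i)+T/2\qquad (i\le R),$$
and interpolate linearly between $R$ and $R+L$. The slope there is $T/(2L)\le D/2$, so $w_1$ is a profile. So is
$$w_2(i)=w_1(J-i)-T/2 .$$

Both profiles agree with $w$ for $i\le R$. Units $R-1$ and $R$ sleep until after $t$, and a unit hears only units at distance at most two. Hence units beyond $R$ have no influence on units $i\le R$ up to time $t$, and both profiles satisfy a).

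Since $J$ is even, $i\mapsto J-i$ is a symmetry of the chain. The execution under $w_2$ is therefore the execution under $w_1$, reflected and advanced by $T/2$. This gives $c(w_2)=c(w_1)-T/2$, so at least one of the two profiles satisfies b). ∎

We can now state the impossibility result.

**Theorem 1.** *In the model of Sec. II, if $N\ge3k+2$ and $d\le N-k-2$, then*
$$M^*\le\min\{2k-1,\;k+\lceil kd/N\rceil\}.$$

*Proof.* Suppose that a mechanism tolerates $\min\{2k,k+h+1\}$ attackers, so that Lemmas 1 and 2 apply. Start from any profile $w^{(1)}$ and put $t_0=0$. Given $w^{(m)}$, choose a firing time $t_m>t_{m-1}+T$ of unit $0$ that is within $T/16$ of $c(w^{(m)})$ modulo $T$. Obtain $w^{(m+1)}$ from Lemma 2 with $t=t_m$.

Up to time $t_m$, the trains of units $-1,\dots,3$ are the same under all profiles from $w^{(m)}$ on. Since $t_m\to\infty$, they define limiting trains, whose pulses are more than $T/2$ apart. Use assignment (1) with $i=1$ and $e=-1$, and let the attackers emit these limiting trains.

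By causality, oscillator $a$ fires at every $t_m$. But $t_m$ and $t_{m+1}$ are at least $T/4-2T/16=T/8$ apart modulo $T$. So $a$ has no limit phase, a contradiction. ∎

*Remark 1:* All but one or two legitimate oscillators in this attack start exactly in phase. The attack works even if the mechanism is designed for this particular graph. The value $T/2$ of the pulse separation is immaterial, provided that attackers and legitimate oscillators obey the same positive separation.

*Remark 2:* Suppose that the mechanism needs a time $\rho>0$ to react to a reading. Then $2k$ attackers can also keep two legitimate oscillators a fixed distance apart. Take the network with $h=k$ and $0<2\theta<\min\{\rho,D,T/4\}$. Wake unit $i$ at time $i\theta$, and require unit $i+2$ to repeat unit $i$ with delay $2\theta$. The trains of units $0$ and $1$ up to time $t$ then depend only on their trains up to $t-(\rho-2\theta)$, so they exist by induction. Under (1), one of $a,a'$ repeats the other with delay $2\theta$ forever.

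## IV. A Pulse-Based Synchronization Mechanism for Saturating Receivers

The attack of Sec. III shows a saturated signal on one side of an oscillator and a weaker signal on the other. Our mechanism exploits the fact that fewer attackers cannot afford both. A saturated signal needs $k$ senders, each of which has at least $d$ neighbors. Many oscillators must therefore hear roughly a fraction $d/N$ of these senders or more, and they can relay that observation.

Throughout Secs. IV and V, we assume
$$2d\ge N+M+2k,\qquad M<2k,\qquad M<(1+g)k+1, \tag{2}$$
where
$$g=\frac{d-M-2k}{N-M-2k}.$$
The first inequality and $d\le N-1$ give $N-M\ge2k+2$ and $1/2\le g<1$. Put
$$\alpha=k+\min\{k,\;gk+1,\;g(1+g)k\}-M. \tag{3}$$
Then $\alpha>0$. Indeed, $g(1+g)k\ge gk+1$ for $k\ge4$, and $g(1+g)k\ge3k/4>k-1\ge M-k$ for $k\le3$.

### A. Rounds and Beacons

Oscillator $i$ keeps a clock that reads $t-x_i$ at real time $t$. Initially, the *offset* $x_i$ is its wake-up time. The mechanism runs in epochs. Each epoch has a predetermined bound $\delta\le D$ on the spread of the offsets and consists of $8N+1$ rounds.

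An epoch uses a pulse pattern $s_1<\dots<s_K$. If $\delta\le T/16$, then $K=1$ and $s_1=0$. Otherwise,
$$s_j=(j+2^{\,j-K})\,T/2,\qquad K>N(14D/T+1+9k^2)/\alpha, \tag{4}$$
with $K$ a fixed integer. The gaps of (4) exceed $T/2$, and $s_K-s_1<KT/2$. For $j>j'$, the fractional part of $2(s_j-s_{j'})/T$ is $(2^j-2^{j'})/2^K$, which determines $j$ and $j'$. Hence two different translates of the pattern share at most one point.

Each round has a nominal time $\tau$ that is a multiple of $T$. The first nominal time is at least $4D$. The one after $\tau$ is the least multiple of $T$ that is at least $\tau+s_K+8\delta+T/2$. It equals $\tau+T$ once $\delta\le T/16$.

To *send a beacon at position $y$* means to fire at the real times $\tau+y+s_j$, $1\le j\le K$. The *score* at oscillator $i$ of a finite set $Y$ of positions is
$$\mu_i(Y)=\frac1K\sum_{y\in Y}\sum_{j=1}^K r_i(\tau+y+s_j).$$
If $m\le k$ neighbors of $i$ send beacons at positions in $Y$, then $\mu_i(Y)\ge m$. The rules below use positions only through $y-x_i$, so they can be executed with the local clock.

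### B. Tests and Types

Oscillator $i$ *passes a test* with zone $[b,b']$ and level $\ell$ if $\mu_i(Y)\ge\ell$ for some $Y\subseteq[x_i+b\delta,\,x_i+b'\delta]$ of the size allowed in Table 1. The tests with superscript $-$ use the reflected zones $[-b',-b]$.

**Table 1. Tests used by Mechanism 1**

| Test | Zone | Level | Maximum size of $Y$ |
|---|---|---|---|
| $B^+$ | $[-0.01,\,0.5]$ | $k$ | $k$ |
| $S^+$ | $[0.4,\,1.1]$ | $k$ | $k$ |
| $P_1^+$ | $[0.9,\,1.1]$ | $1$ | $k$ |
| $P_2^+$ | $[1.3,\,2.2]$ | $gk$ | $k$ |
| $P_3^+$ | $[0.9,\,1.6]$ | $gk$ | $k$ |
| $P_4^+$ | $[0.9,\,2.7]$ | $g(1+g)k$ | $2k$ |

In each epoch, an oscillator computes twelve binary flags $B^\pm,S^\pm,Q_1^\pm,\dots,Q_4^\pm$, which form its *type*. The flag $Q_m^\pm$ is a relayed version of the test $P_m^\pm$. For types $u,v$, consider the following conditions:

- **C1.** $S^+(u)$ or $S^-(v)$ holds.
- **C2.** $Q_1^+(u)$ holds, and at least one of $S^+(u)$, $B^+(u)$ holds.
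- **C3.** $S^+(v)$ implies $Q_2^+(u)$, and $B^+(v)$ implies $Q_3^+(u)$.
- **C4.** $S^-(u)$, $B^+(v)$ and $Q_3^+(v)$ together imply $Q_4^+(u)$.
- **C5.** If $S^-(u)$ holds, then $Q_4^+(v)$ fails, and at least one of $Q_1^+(v)$, $Q_2^+(v)$ fails.

The *mirror image* of a condition is obtained by exchanging $u$ with $v$ and $+$ with $-$. Write $u\to v$ if C1–C5 and their mirror images all hold. Sec. V will show that this relation holds from an early oscillator to a late one.

**Lemma 3.** *The relation $\to$ has no directed cycle.*

*Proof.* A cycle gives a sequence of types with $\sigma_t\to\sigma_{t+1}$ for all $t\in\mathbb Z$. By C2, all of them have $Q_1^+$.

Suppose that $\sigma_t$ has $S^-$. Then $\sigma_{t+1}$ lacks $Q_2^+$ by C5, so $\sigma_{t+2}$ lacks $S^+$ by C3. By C2 and C1,
$$S^-(\sigma_t)\ \Longrightarrow\ B^+(\sigma_{t+2})\ \text{ and }\ S^-(\sigma_{t+3}). \tag{5}$$

Suppose that both $\sigma_t$ and $\sigma_{t+1}$ have $S^-$. By (5), $\sigma_{t+2}$ and $\sigma_{t+3}$ have $B^+$. Then C3 gives $Q_3^+(\sigma_{t+2})$, and C4 gives $Q_4^+(\sigma_{t+1})$. This contradicts C5 for $\sigma_t\to\sigma_{t+1}$. Hence no two consecutive types have $S^-$. By mirror symmetry, no two consecutive types have $S^+$.

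By C1 and symmetry, we may assume $S^-(\sigma_0)$. Then $\sigma_1$ lacks $S^-$, so $\sigma_0$ has $S^+$ by C1. Thus $\sigma_1$ lacks $S^+$, so $\sigma_2$ has $S^-$ by C1. But $\sigma_3$ has $S^-$ by (5), a contradiction. ∎

Let $\Phi(u)$ be the length of the longest directed path starting at type $u$. There are $4096$ types, so
$$0\le\Phi\le4095,\qquad u\to v\ \Longrightarrow\ \Phi(u)\ge\Phi(v)+1. \tag{6}$$

---

*Synchronization Mechanism for Saturating Receivers (Mechanism 1):*

Starting with $\delta=D$, oscillator $i$ repeats the following epoch.

1. **Measurement.** In the first round, send a beacon at $x_i$ and evaluate all tests. Set the flags $B^\pm$ to the outcomes of the tests $B^\pm$.

2. **Relay.** For each $m=1,\dots,4$:

   a) Set $p_i=x_i+0.03\delta$ if $P_m^+$ was passed in step 1, and $p_i=x_i$ otherwise.

   b) In each of the next $N$ rounds, send a beacon at $p_i$. Then replace $p_i$ by the largest $y\in[p_i,\,x_i+0.03\delta]$ such that some set of at most $k$ positions in $[y,\,x_i+2\delta]$ had score at least $k$ in this round. If there is no such $y$, keep $p_i$.

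   c) Set $Q_m^+$ if and only if $p_i\ge x_i+0.02\delta$.

   Compute $Q_1^-,\dots,Q_4^-$ by the reflected procedure.

3. **Persistence.** Set the flag $S^\pm$ if and only if the test $S^\pm$ was passed in every round of the epoch.

4. **Update.** With $\eta=0.01\delta/4096$, increase $x_i$ by $\eta\,\Phi(\text{type of }i)$ and decrease $\delta$ by $\eta$.

---

Oscillator $i$ uses only positions within $3\delta$ of $x_i$. Moreover, $x_i$ never decreases and $\delta$ never increases. The spacing of the rounds therefore makes the mechanism causal and keeps its pulses more than $T/2$ apart, whatever it receives.

## V. Synchronization under Stealthy Byzantine Attacks

We may assume that there are exactly $M$ attackers. If there are fewer, we can regard some legitimate oscillators as attackers while keeping any chosen pair legitimate. There are then $n=N-M$ legitimate oscillators. By (2), every oscillator has at least
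$$d'=d-M\ge n/2+k>2k \tag{7}$$
legitimate neighbors.

Fix an epoch in which the legitimate offsets have spread at most $\delta$. Put the origin of time at the smallest offset, so that all offsets lie in $[0,\delta]$. All positions considered below lie in $[-3\delta,4\delta]$. At the corresponding instants of a round, all legitimate oscillators are awake, and none sends a pulse belonging to another round.

We first bound the score that the attackers can forge.

**Lemma 4.** *In any round, let $Y_1,\dots,Y_q$ be disjoint sets with at most $3k$ positions in total, none of which is the position of a legitimate beacon. Then any legitimate oscillators $i_1,\dots,i_q$ satisfy $\sum_m\mu_{i_m}(Y_m)<M+\alpha$.*

*Proof.* Let $Y=\bigcup_m Y_m$. For each sender, count the pairs $(y,j)$ with $y\in Y$ such that it fires at $\tau+y+s_j$. The sum of the scores is at most the total count divided by $K$.

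If $K=1$, these instants lie in an interval of length $7\delta<T/2$. Each attacker contributes at most one pair and legitimate oscillators contribute none, so the sum is at most $M$.

For pattern (4), a legitimate beacon meets each of the translates in at most one point, so it contributes at most $3k$ pairs. The instants lie in an interval shorter than $KT/2+7\delta$, in which an attacker fires at most $K+14D/T+1$ times. Two translates share at most one point, so the attacker's number of pairs exceeds its number of pulses by at most $\binom{3k}{2}$. The sum is thus at most
$$M+N(14D/T+1+9k^2)/K<M+\alpha.\qquad∎$$

The next lemma shows that a signal heard anywhere is partly heard by many oscillators.

**Lemma 5.** *In any round, let $Y_1,\dots,Y_q$ be disjoint sets with union $Y$. Suppose that $\sum_m\mu_{i_m}(Y_m)=W>0$ for some legitimate $i_1,\dots,i_q$. Then at least $2k$ legitimate oscillators $i$ have $\mu_i(Y)\ge gW$.*

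*Proof.* For each $y\in Y_m$ and each $j$, select $r_{i_m}(\tau+y+s_j)$ oscillators that fire at this instant, and add $1/K$ to the weight of each. The total weight is $W$. Let $X_i\le W$ be the total weight of the neighbors of $i$. At most $k$ senders were selected for each pair $(y,j)$, so $\mu_i(Y)\ge X_i$.

Every sender has at least $d'$ legitimate neighbors. Summing over legitimate $i$ gives $\sum_iX_i\ge d'W$. If fewer than $2k$ of them had $X_i\ge gW$, we would obtain
$$\sum_iX_i<2kW+(n-2k)gW=d'W,$$
a contradiction. ∎

**Lemma 6.** *If $U$ is a set of legitimate oscillators with $2k\le|U|<n$, then some legitimate oscillator outside $U$ has at least $k$ neighbors in $U$.*

*Proof.* Let $s=|U|$. If $s\ge n/2$, each legitimate oscillator outside $U$ has at least $d'-(n-s)\ge k$ neighbors in $U$. Otherwise, by (7), the number of edges from $U$ to the other $n-s$ legitimate oscillators is at least
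$$s(n/2+k-s)=k(n-s)+(s-2k)(n/2-s)\ge k(n-s).\qquad∎$$

In Lemmas 7 and 8, offsets and positions are measured in units of $\delta$. Call a legitimate oscillator *early* if its offset is at most $0.01$, and *late* if its offset is at least $0.99$. Passing $P_m^+$ always refers to the measurement round.

**Lemma 7.** *Let $u$ be early, $v$ late, and $1\le m\le4$.*

*a) If at least $2k$ legitimate oscillators pass $P_m^+$ or have offset at least $0.03$, then $Q_m^+(u)$ holds.*

*b) If $S^-(u)$ and $Q_m^+(v)$ hold, then some legitimate oscillator with offset greater than $0.97$ passes $P_m^+$.*

*Proof.* a) The set $U$ of legitimate oscillators with $p_i\ge0.03$ initially has at least $2k$ members, and it never loses one. Its members send beacons in $[0.03,1.03]$. Hence any legitimate oscillator with $k$ neighbors in $U$ joins $U$ in step 2b). By Lemma 6, $U$ contains all legitimate oscillators after $N$ rounds. Then $p_u\ge0.03\ge x_u+0.02$.

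b) Suppose that no such oscillator exists. Then all legitimate $p_i$ are initially at most $1$. Consider a relay round that begins in this state, so that all legitimate beacons lie in $[0,1]$.

To move beyond $1$, an oscillator needs score at least $k$ on at most $k$ positions greater than $1$. In the same round, $u$ has score at least $k$ on at most $k$ positions in $[-1.1,-0.39]$. The total is at least $2k\ge M+\alpha$, contrary to Lemma 4. Thus $p_v\le1<x_v+0.02$ throughout, which contradicts $Q_m^+(v)$. ∎

**Lemma 8.** *If $u$ is early and $v$ is late, then their types satisfy $u\to v$.*

*Proof.* Lemmas 4–6 do not depend on the orientation of the position axis. By the reflection $y\mapsto1-y$, it therefore suffices to prove C1–C5. We use the following consequence of Lemma 7a):

(∗) Let $P_m^+$ have zone $[b,b']$, and let $Y\subseteq[b+0.03,\,b']$ be of the allowed size. If the score of $Y$ in the measurement round reaches the level of $P_m^+$ at $2k$ legitimate oscillators, then $Q_m^+(u)$ holds.

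Indeed, each of these oscillators either has offset at least $0.03$ or passes the test.

*C1.* By (7), $u$ and $v$ have at least $2d'-n\ge2k$ common legitimate neighbors. Suppose that $k$ of them have offset at least $0.5$. Their beacons lie in $[0.47,1.03]$ in every round, so $S^+(u)$ holds. Otherwise $k$ of them have offset less than $0.5$, and $S^-(v)$ holds in the same way.

*C2.* The set $\{x_v\}\subseteq[0.99,1]$ has score at least $1$ at each of the more than $2k$ legitimate neighbors of $v$. So $Q_1^+(u)$ holds by (∗). If $k$ legitimate neighbors of $u$ have offset at least $0.5$, then $S^+(u)$ holds as above. Otherwise $k$ of them have offset in $[0,0.5)$, which gives $B^+(u)$.

*C3.* If $S^+(v)$ holds, then in the measurement round $v$ has score at least $k$ on at most $k$ positions in $[1.39,2.1]$. Lemma 5 and (∗) give $Q_2^+(u)$. If $B^+(v)$ holds, the same argument with positions in $[0.98,1.5]$ gives $Q_3^+(u)$.

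*C4.* By Lemma 7b), some legitimate oscillator has score at least $gk$ on at most $k$ positions in $[1.87,2.6]$ in the measurement round. By $B^+(v)$, oscillator $v$ has score at least $k$ on at most $k$ positions in $[0.98,1.5]$. The two sets are disjoint. By Lemma 5, their union has score at least $g(1+g)k$ at $2k$ legitimate oscillators. So $Q_4^+(u)$ holds by (∗).

*C5.* Suppose that $S^-(u)$ holds. In the measurement round, $u$ has score at least $k$ on at most $k$ positions in $[-1.1,-0.39]$. Lemma 7b) gives further scores in the same round:

- If $Q_4^+(v)$ holds, some legitimate oscillator has score at least $g(1+g)k$ on at most $2k$ positions in $[1.87,3.7]$.
- If $Q_1^+(v)$ and $Q_2^+(v)$ hold, some legitimate oscillator has score at least $1$ on at most $k$ positions in $[1.87,2.1]$, and some legitimate oscillator has score at least $gk$ on at most $k$ positions in $[2.27,3.2]$.

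In either case the sets, together with that of $u$, are disjoint, have at most $3k$ positions, and contain no position of a legitimate beacon. By (3), their scores add up to at least $M+\alpha$. This contradicts Lemma 4. ∎

We can now establish the synchronization condition.

**Theorem 2.** *In the model of Sec. II, if (2) holds, then Mechanism 1 synchronizes the legitimate oscillators against at most $M$ colluding stealthy Byzantine attackers, for every $D>0$.*

*Proof.* Suppose that the spread of the offsets is at most $\delta$ at the start of an epoch, as it is initially. Take any two legitimate oscillators $u,v$.

If $x_v-x_u\ge0.99\delta$, then $u$ is early and $v$ is late. By Lemma 8 and (6), the updated difference is at most $\delta-\eta$. If $x_v-x_u<0.99\delta$, the updated difference is at most $0.99\delta+4095\eta=\delta-\eta$. Hence the bound on the spread holds in every epoch.

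The bound $\delta$ decreases geometrically, and each correction is at most $0.01\delta$. All offsets therefore converge to one limit $c$. After finitely many epochs, $\delta\le T/16$. From then on the nominal times are consecutive multiples of $T$, and oscillator $i$ fires once per round, within $0.03\delta$ of $\tau+x_i$. Its limit phase is $c$ modulo $T$. ∎

Combining the two theorems determines the resilience.

**Corollary 1.** *In the model of Sec. II, if $(N+4k-1)/2\le d\le N-k-2$, then*
$$\min\Big\{2k-1,\;k+\Big\lceil\frac{k(d-2k)}N\Big\rceil\Big\}\;\le\; M^*\;\le\;\min\Big\{2k-1,\;k+\Big\lceil\frac{kd}N\Big\rceil\Big\}.$$
*Moreover:*

*a) For $k\le3$, $M^*=2k-1$ throughout this range.*

*b) For fixed $k$ and $\gamma\in(1/2,1)$, with $d=\lfloor\gamma N\rfloor$ and $N$ sufficiently large,*
$$M^*=\min\{2k-1,\;k+\lceil\gamma k\rceil\}.$$

*Proof.* The range of $d$ forces $N\ge6k+3$, so Theorem 1 gives the upper bound. For $M\le2k-1$, the first two conditions in (2) hold, and
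$$\frac dN-g=\frac{(M+2k)(1-g)}N<\frac{2k}N .$$
Thus $k+\lceil k(d-2k)/N\rceil<(1+g)k+1$, and Theorem 2 gives the lower bound.

For $k\le3$, we have $2k-1<3k/2+1\le(1+g)k+1$, which proves a). In b), both $kd/N$ and $k(d-2k)/N$ are at most $\gamma k$ and tend to it. Their ceilings therefore eventually equal $\lceil\gamma k\rceil$. ∎

*Remark 3:* At $d=3N/4$, exact counting lets the mechanism of [3] tolerate about $N/16$ colluding attackers. By Theorem 1, tolerating that many attackers in our model requires receivers that resolve at least about $N/28$ coincident pulses.

*Remark 4:* Mechanism 1 serves to show that Theorem 1 is sharp. It converges slowly and relies on exact timing. Unlike the mechanism of [3], it allows attackers to shift the limit phase of an already synchronized network by a bounded amount.

## VI. Extension to the Case Where Oscillators Have Identifiers

Theorem 1 uses the fact that identical oscillators with identical histories fire together. Oscillators with identifiers could fire apart for a while in order to be counted. We now show that this does not restore resilience if the network must synchronize exactly and remain open to newcomers.

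In this section, each legitimate oscillator may run its own deterministic mechanism, and it may wake arbitrarily late or never. The network achieves *perfect synchronization* if there is a $c$ such that, from some time on, all legitimate oscillators that ever wake fire exactly at the instants $c+mT$.

**Theorem 3.** *In this setting, if $N\ge2k+2$, no choice of mechanisms guarantees perfect synchronization against $k+1$ stealthy attackers, even on the all-to-all network.*

*Proof.* Suppose that such mechanisms exist. Split the legitimate oscillators into one oscillator $a$ and a group $Z$ of size $N-k-2\ge k$ that wakes at time $0$.

Consider any execution up to a time $t_0$ in which $a$ is asleep. Continue it with the attackers silent and $a$ asleep. From some time $t>t_0$ on, $Z$ follows a schedule $c+mT$. Let $Z'$ be a copy of this whole run, delayed by $T/2$. At a time $t_1>t+3T$ at which neither group fires, wake $a$, and let $Z$, $Z'$ and $a$ hear one another from then on.

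Call an instant a *departure* if some member of $Z$ or $Z'$ adds or omits a pulse relative to its group's schedule. Up to and including the first departure, $k$ attackers can imitate $Z'$ by copying its first $k$ pulses at each instant. This preserves all readings. It is stealthy, because all members of $Z'$ fired together before the departure and each obeys the pulse separation. So $Z$ and $a$ see an admissible execution. By the same argument, so do $Z'$ and $a$.

If no departure occurred, $a$ would eventually follow both schedules, which is impossible. So one of the groups departs no later than the other. The two runs were time shifts of each other, so we may identify this group with the real group $Z$. Now let $k$ attackers imitate the other group and let the last attacker imitate $a$, while the real $a$ stays asleep.

This extends the given execution to one in which, after $t_0$, the group $Z$ fires on a schedule and then departs from it. Since $a$ is still asleep, the construction can be repeated with $t_0\to\infty$. The resulting execution never achieves perfect synchronization, a contradiction. ∎

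## VII. Conclusions

Resilience proportional to the network size has so far been obtained by counting coincident pulses exactly. For identical deterministic oscillators on dense networks that are not nearly all-to-all, we showed that the counting capacity $k$ of the receivers limits the resilience. For fixed $k$ and $\gamma\in(1/2,1)$, large networks of degree $\lfloor\gamma N\rfloor$ can tolerate exactly $\min\{2k-1,\,k+\lceil\gamma k\rceil\}$ stealthy attackers. Our results do not determine the resilience for $d>N-k-2$, and the impossibility results do not cover randomized mechanisms.
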